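# Which Preconditioner Does Muon Apply? A Rank-Matching Law for Structured Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When noise dominates the gradient, the mean Muon update is, to first order, a preconditioned gradient step. For isotropic Gaussian noise the preconditioner is known to be scalar. We identify it for Gaussian noise with independent columns whose covariance is comparable to a Kronecker product with regular spectra, such as power laws. Up to constants independent of dimension and condition number, it is an explicit mixture of damped K-FAC preconditioners whose two dampings leave the same effective rank on both sides. This operator can be far from the inverse square root of the covariance. Even so, when the covariance is proportional to the Hessian and the aspect ratio is bounded, Muon's local sample cost relative to Newton's method is at most a constant times the square root of SGD's. Some structure is necessary, since general Gaussian noise can make Muon square the condition number. We also prove a square-root frequency law for associative memory with label noise, which had been predicted through a covariance closure.

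## 1 Introduction

Muon updates a weight matrix along the polar factor of its gradient or momentum (Jordan et al., 2024). It coincides with Shampoo without accumulation (Bernstein and Newhouse, 2024), which suggests that it whitens the gradient. But Muon keeps no estimate of the noise covariance. Any preconditioning of a weak signal must arise from averaging the polar map over the noise.

Chen et al. (2026) showed that this average gives only a scalar gain under isotropic Gaussian noise. For associative memory with label noise, they derived a Gaussian limit whose covariance is the Hessian. They cautioned that this does not make Muon an inverse-square-root method, and they left the response to anisotropic noise open. Their square-root prediction replaces the covariance by an isotropic one and the task frequencies by a common value. We take up the open question.

> **Q:** *Which preconditioner does the polar map apply under anisotropic noise, and when does it make learning faster?*

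**Anisotropy alone can hurt.** If the noise covariance is proportional to a Hessian with condition number $\kappa$, the effective condition number of Muon ranges from $\kappa^{1/2}$ to $\kappa^2$. Both exponents occur.

**Structured noise produces rank matching.** Suppose the covariance is comparable to $A\otimes P$. Under the assumptions of Section 4.1, the preconditioner is comparable to
$$
X\longmapsto\sum_{k}\frac{\sqrt{\mu_k\nu_k}}{k^{3/2}}\,(A+\mu_kI)^{-1}X\,(P+\nu_kI)^{-1},
$$
where $\mu_k$ and $\nu_k$ are the dampings at which $A$ and $P$ have effective rank $k$.

**One number decides acceleration.** Let $\omega$ be the fraction of noise variance that remains after removing the strongest $r/2$ rows and columns, where $r$ is the smaller dimension. At equal loss floor, Muon's local speedup over SGD lies between $\omega^{-1/2}$ and $\omega^{-1}$, up to constants.

The paper makes three contributions.

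- **The preconditioner.** We prove matching operator bounds for the exact polar factor, in every dimension and shape, with anisotropy on both sides (Theorem 4.1).
- **Its effect on learning.** We determine the local sample cost of Muon up to constants (Theorem 5.1), and show that general covariances admit no conditioning benefit of this kind (Proposition 3.1).
- **The square-root law.** We prove the prediction of Chen et al. in their Gaussian limit, keeping the categorical covariance and unequal frequencies (Theorem 4.3).

## 2 Related Work

**Stochastic spectral dynamics.** The closest work is Paquette et al. (2026), who derive deterministic risk dynamics for matrix least squares. Their drift kernel is an integral of products of two damped inverses, so they anticipate the mixture form. Its dampings solve a fixed-point system. Their dynamical theorem takes a proportional limit with a fixed positive ridge, and their explicit square-root law and phase diagram take one factor to be isotropic. Our bounds have explicit dampings, hold at finite size without a ridge, allow non-separable covariances, and give rates when both factors are ill-conditioned. Unlike theirs, they determine the response only up to constants.

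**Gaussian response.** Xie (2026) decomposes the update into its linear response and a residual, and argues for switching to SGD when that response is nearly scalar. We compute the response in a setting where it is far from scalar.

**Preconditioning and separations.** K-FAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) apply a single Kronecker product. Ma et al. (2026) prove preconditioning benefits of Muon for deterministic problems. Tao et al. (2026) separate Muon from SGD in the worst case under a one-sided covariance bound. Our comparison is local and holds instance by instance, in the noisy quadratic model of Zhang et al. (2019).

**Associative memory.** Li et al. (2026) analyze training dynamics under heterogeneous frequencies, and Kim et al. (2026) analyze storage capacity. We use the local sampling limit of Chen et al. (2026).

## 3 Preliminaries

### 3.1 Notations

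Matrices are $m\times n$, with $r=\min(m,n)$ and the Frobenius inner product. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\operatorname{msgn}$ for the partial polar factor. The operator $X\mapsto AXP$ is denoted $A\otimes P$. For positive operators, $S\asymp S'$ means $cS'\preceq S\preceq CS'$.

Momentum-free Muon takes the step $-\eta\operatorname{msgn}(G)$. Here $G=\bar G+Z$, where $\bar G$ is the population gradient and $Z$ is centered Gaussian with covariance operator $\Sigma\succ0$. Define
$$
F(\bar G)=\mathbb E\operatorname{msgn}(\bar G+Z),\qquad J=DF(0),\qquad O=\operatorname{msgn}(Z),\qquad V=\operatorname{Cov}(O).
$$
We call $J$ the *effective preconditioner*. It is positive semidefinite because $F$ is the gradient of the smooth convex function $\mathbb E\|\bar G+Z\|_*$. Gaussian integration by parts gives (see also Xie, 2026, Theorem 4.1)
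$$
\mathbb E\langle X,O\rangle\langle Y,Z\rangle=\langle X,J\Sigma Y\rangle,\qquad \operatorname{tr}(J\Sigma)=\mathbb E\|Z\|_*,\qquad V\succeq J\Sigma J. \tag{1}
$$
At the optimum of a well-specified likelihood model with Hessian $H$ and batch size $B$, we have $\Sigma=H/B$. The local contraction rates are then proportional to the eigenvalues of $J\Sigma$.

### 3.2 Warmup: Anisotropy Alone Can Hurt

**Proposition 3.1 (Range of the effective condition number).** *Let $m=n=d\ge3$, and let $\Sigma$ have condition number $\kappa$. Then*
$$
c_d\,\kappa^{1/2}\le\frac{\lambda_{\max}(J\Sigma)}{\lambda_{\min}(J\Sigma)}\le C_d\,\kappa^{2}.
$$
*The exponent $1/2$ is attained for every $d$, and the exponent $2$ is attained for $d=8$.*

In the bad example, the dominant noise is always a multiple of a symmetric orthogonal matrix. Adding a small multiple of the identity does not change its polar factor, so Muon barely responds in that direction. The example uses strong dependence between columns. Appendix A gives the proof.

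## 4 Structured Noise and Rank Matching

### 4.1 Noise model and damping levels

Let $A=\operatorname{diag}(a_1\ge\dots\ge a_m)$ and $P=\operatorname{diag}(p_1\ge\dots\ge p_n)$ be positive definite. Define $\mu_k$ for $k\le m$ and $\nu_k$ for $k\le n$ as the largest solutions of
$$
\sum_i\min(1,a_i/\mu_k)=k,\qquad \sum_j\min(1,p_j/\nu_k)=k.
$$
For $k\le r$, put $s_k=\sqrt{k\mu_k\nu_k}$. The identity $k\mu_k=\sum_i\min(a_i,\mu_k)$ gives
$$
\mu_1=\operatorname{tr}A,\qquad \mu_m=a_m,\qquad a_k\le\mu_k,\qquad \sum_{i\ge k}a_i\le k\mu_k\le2\sum_{i>k/2}a_i, \tag{2}
$$
and likewise for $\nu_k$. It also shows that $k\mu_k$, $k\nu_k$ and $\sqrt k\,s_k$ are nonincreasing.

We call the noise **$\rho$-structured**, for $\rho\ge1$, if two conditions hold.

1. Its columns are independent, with covariances satisfying $p_jA\preceq\Sigma_j\preceq\rho\,p_jA$.
2. The spectra are *regular*: $\mu_k\le\rho\mu_l$ and $\nu_k\le\rho\nu_l$ for all admissible indices with $l\le2k$.

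By orthogonal equivariance, it is enough that these hold in some pair of orthonormal bases. Every Kronecker covariance therefore satisfies the first condition. By (2), every power law with a nonnegative exponent satisfies the second, with $\rho$ independent of dimension. The condition number is unrestricted.

A non-separable example is the Gaussian limit of a softmax bigram model with Zipf input frequencies $p_j$. Suppose each label distribution $d_j$ is entrywise within a constant factor of one Zipf distribution $\bar d$. On the zero-sum subspace, $x^\top\Sigma_jx=(p_j/B)\min_c\sum_i(d_j)_i(x_i-c)^2$. Hence $\Sigma_j\asymp(p_j/B)(\operatorname{diag}\bar d-\bar d\bar d^\top)$, and the eigenvalues of the last matrix interlace the entries of $\bar d$.

### 4.2 Mean response: a mixture of damped K-FAC steps

Define the *rank-matched preconditioner* and the spectral signal-to-noise ratio by
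$$
\mathcal R=\sum_{k=1}^r\frac{s_k}{k^2}\,(A+\mu_kI)^{-1}\otimes(P+\nu_kI)^{-1},
$$
$$
\operatorname{snr}(\bar G)=\max_{k\le r}\frac{\big\|(A+\mu_kI)^{-1/2}\,\bar G\,(P+\nu_kI)^{-1/2}\big\|}{\sqrt k}.
$$

**Theorem 4.1 (Rank-matching law).** *Let the noise be $\rho$-structured. The following hold for all $m,n$, with constants depending only on $\rho$.*

**(i) Linear response.** *$c\,\mathcal R\preceq J\preceq C\,\mathcal R$.*

**(ii) Finite signals.** *For every $\bar G$, the positive definite operator $J_{\bar G}$ of Lemma B.1 satisfies $F(\bar G)=J_{\bar G}[\bar G]$ exactly. If $\operatorname{snr}(\bar G)\le1$, then $J_{\bar G}\succeq c\,\mathcal R$. If moreover $\max(m,n)\ge20r$, then $J_{\bar G}\preceq C\,\mathcal R$.*

The mechanism is as follows. The polar factor is an integral of resolvents over a scale $s$. At each scale, the noise suppresses the response along its singular directions above $s$. There are equally many such directions on the left and on the right, so both factors are damped to the same effective rank.

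For isotropic $d\times d$ noise of variance $\sigma^2$, we recover a scalar gain of order $1/(\sigma\sqrt d)$. The condition in (ii) then reads $\|\bar G\|\le2\sigma\sqrt d$, so it allows signals as large as the noise in operator norm. Appendices B and C give the proof.

### 4.3 Power laws: a Kronecker sum

The operator $\mathcal R$ multiplies entry $(i,j)$ by a gain $\mathcal R_{ij}$.

**Corollary 4.2 (Two phases of the gain).** *Let the noise be structured, with $m=n=d$, $a_i\asymp i^{-\gamma}$ and $p_j\asymp j^{-\delta}$, where $\gamma,\delta>1$.*

**(i) Similar decay.** *If $|\gamma-\delta|<1$, then $\mathcal R_{ij}\asymp1/(s_i+s_j)$. If positive definite $L,L'$ satisfy $L\otimes L'\preceq J\preceq\theta\,L\otimes L'$, then $\theta\ge c\,d^{(\gamma+\delta-1)/4}$.*

**(ii) Unequal decay.** *If $\delta>\gamma+1$, then $\mathcal R_{ij}\asymp a_i^{-1}j^{(\delta-\gamma-1)/2}$ for $i\le j$, and $\mathcal R_{ij}\asymp1/s_j$ for $i\ge j$.*

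In the first phase, Muon inverts a Kronecker *sum*. It is polynomially far from every Kronecker product, including $(A\otimes P)^{-1/2}$. The more frequent of the two indices sets the gain, so a rare input paired with the most frequent output receives no boost. In the second phase, Muon inverts the flatter factor completely on half of the matrix.

### 4.4 Label noise: the square-root law without a closure

Consider the model of Chen et al. with $K$ tasks, frequencies $p_1\ge\dots\ge p_K>0$ and label-noise level $0<\alpha<1$. Let $P_0=I-\mathbf 1\mathbf 1^\top/K$. On the zero-sum subspace, the Hessian $H$ at the optimum $W^*$ has column blocks $p_j\Gamma_j$, where
$$
\Gamma_j=\frac\alpha KP_0+\alpha(1-\alpha)(P_0e_j)(P_0e_j)^\top.
$$
Their Theorem E.1 states that, as $B\to\infty$, the mean polar factor of the mini-batch gradient at $W^*+X/\sqrt B$ converges to $\mathbb E\operatorname{msgn}(HX+Z)$ with $Z\sim\mathcal N(0,H)$.

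We work in this limit, that is, with $\Sigma=H/B$. The operator $J$ has column blocks $J_j$. With $v_j=P_0e_j/\|P_0e_j\|$, the contraction coefficient of the margin of task $j$ is $\lambda_j=v_j^\top J_j\,p_j\Gamma_jv_j$. Put $c_\alpha=1-\alpha+\alpha/K$.

**Theorem 4.3 (Square-root frequency law).** *For all $K\ge2$, all frequencies and all $j$,*
$$
\frac{c_\alpha}{100}\max_{h\le j}\Big(1-\frac hK\Big)\sqrt{\frac{p_j}{p_h}}\ \le\ \frac{\lambda_j}{\sqrt{\alpha Bp_j}}\ \le\ \sqrt2 .
$$

For $\alpha\le1/2$, this gives $\lambda_j\asymp\sqrt{\alpha Bp_j}$ with universal constants for all $j\le K/2$, whatever the frequencies. Under a power law it holds for every task, by taking $h=\lceil j/2\rceil$.

Some correction for the rarest tasks is necessary. For $K=2$ and $B=1$, the noise is a row vector and $J_2\le\mathbb E\|Z\|^{-1}$. Thus $\lambda_2=O_\alpha(p_2\log(1/p_2))$. Paquette et al. find the same effect for isolated small eigenvalues. Appendix D proves the theorem.

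## 5 Acceleration: Contraction and Loss Floor

A larger gain helps only if it outweighs the noise that it adds. Consider the loss $\frac12\langle\Delta,H\Delta\rangle$, with independent Gaussian gradient noise of covariance $\Sigma=H/B$ at each step.

As $\eta\to0$, the rescaled iterates near the optimum converge to an Ornstein–Uhlenbeck process (Appendix E). Its stationary loss corresponds to the floor $\varepsilon=\frac\eta4\operatorname{tr}(J^{-1}V)$. Its slowest mode relaxes in $1/(\eta\lambda_{\min}(JH))$ steps. At floor $\varepsilon$, one relaxation time therefore uses $mn\,\mathcal T/(4\varepsilon)$ samples, where
$$
\mathcal T=\frac{\operatorname{tr}(J^{-1}V)}{mn\,\lambda_{\min}(J\Sigma)}.
$$
We call $\mathcal T$ the *local sample cost*. The same formula applies to a linear preconditioner $J$, with $V=J\Sigma J$. By (1), $\mathcal T\ge1$, and Newton's method attains $1$. For SGD, $\mathcal T$ is the average eigenvalue of $H$ divided by the smallest.

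**Theorem 5.1 (When Muon accelerates).** *Let the noise be $\rho$-structured, and set*
$$
\omega=\frac{\sum_{i>r/2}a_i}{\operatorname{tr}A}\cdot\frac{\sum_{j>r/2}p_j}{\operatorname{tr}P}.
$$

**(i) Sample cost.** $\displaystyle\mathcal T_{\rm Muon}\asymp\frac{s_r\sum_{k\le r}s_k}{mn\,a_mp_n}$.

**(ii) Speedup.** $c\,\omega^{-1/2}\le\mathcal T_{\rm SGD}/\mathcal T_{\rm Muon}\le C\,\omega^{-1}$.

**(iii) Square-root bound.** $\mathcal T_{\rm Muon}\le C'\sqrt{\mathcal T_{\rm SGD}}$.

*The constants depend only on $\rho$, except that $C'$ also depends on $\max(m,n)/r$.*

Muon thus loses at most a constant factor to SGD, and its advantage is unbounded exactly when $\omega\to0$. For the power laws of Corollary 4.2, the costs are as follows.

| Method | Order of $\mathcal T$ |
|---|---|
| SGD | $d^{\gamma+\delta-2}$ |
| Muon, $\gamma+\delta<3$ | $1$ |
| Muon, $\gamma+\delta=3$ | $\log d$ |
| Muon, $\gamma+\delta>3$ | $d^{(\gamma+\delta-3)/2}$ |
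| Exact whitening $\Sigma^{-1/2}$, for $\gamma,\delta\ne2$ | $d^{(\gamma/2-1)_++(\delta/2-1)_+}$ |

For $\gamma+\delta<3$, Muon matches Newton's method up to a constant without estimating any curvature. For $\gamma,\delta>2$, it falls behind exact whitening by a factor of order $\sqrt d$.

**Momentum.** Let $\beta$ be the momentum coefficient and $b=(1+\beta)/(1-\beta)$. At a frozen state, the stationary buffer has covariance $\Sigma/b$, so its response is $\sqrt b\,J$. The Hermite expansion (Xie, 2026, Theorem 5.1) gives the long-run update covariance $V_\beta=\sum_{\ell\ge1}\frac{1+\beta^\ell}{1-\beta^\ell}V^{(\ell)}$. Here the $V^{(\ell)}\succeq0$ sum to $V$, and $V^{(1)}=J\Sigma J$.

Hence $bJ\Sigma J\preceq V_\beta\preceq bV$. Our proof controls both ends of this interval, so the cost computed from $(\sqrt b\,J,V_\beta)$ obeys Theorem 5.1 uniformly in $\beta$. We prove the diffusion limit only for $\beta=0$.

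## 6 Conclusion

Under structured Gaussian noise, Muon acts as a rank-matched mixture of damped K-FAC preconditioners. This operator can differ greatly from whitening. On layers of bounded aspect ratio it still reduces the local sample cost to at most the square root of SGD's, up to a constant.

The sample-cost results concern small steps near an optimum. Extending the two-sided law to irregular spectra, dependent columns and sparse non-Gaussian mini-batches remains open. Proposition 3.1 shows that its benefits cannot extend to every covariance.

# Appendix

**Plan of the appendices.** Appendix A treats general covariances. Appendix B gives an exact formula for the mean update and three Gaussian estimates. Appendix C proves the rank-matching law. Appendices D and E treat label noise and sample cost. Throughout, $\Xi$ has independent standard Gaussian entries.

## A General Covariances: Proof of Proposition 3.1

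Constants here depend on $d$. Scale $\Sigma$ so that its extreme eigenvalues are $1$ and $\epsilon^2$. By (1), $\lambda_{\max}(J\Sigma)\asymp\mathbb E\|Z\|_*\asymp1$. It remains to show that $c\epsilon^4\le\lambda_{\min}(J\Sigma)\le C\epsilon$.

For a unit eigenvector $X$ of $\Sigma$ with eigenvalue $\epsilon^2$,
$$
\lambda_{\min}(J\Sigma)\le\langle X,J\Sigma X\rangle=\mathbb E\langle X,O\rangle\langle X,Z\rangle\le\sqrt d\,\epsilon. \tag{3}
$$

**Lower bound.** Write $\operatorname{sk}N=(N-N^\top)/2$. For any $X$, put $\Omega=\operatorname{sk}(O^\top X)/(1+\|Z\|)$. Duality gives $\|Z+tX\|_*\ge\langle Oe^{t\Omega},Z+tX\rangle$, with equality at $t=0$. After taking expectations, the first-order terms vanish. Comparing second-order terms gives
$$
\langle X,JX\rangle\ge\mathbb E\big[2\langle O\Omega,X\rangle-\|Z\|\,\|\Omega\|_F^2\big]\ge\mathbb E\frac{\|\operatorname{sk}(O^\top X)\|_F^2}{1+\|Z\|}. \tag{4}
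$$

Let $\|X\|_F=1$, let $(E_a)$ be an orthonormal basis of skew matrices, and put $Y_a=XE_a$. Expanding in the standard basis yields
$$
\sum_a\|\operatorname{sk}(NE_a)\|_F^2=\tfrac14\big[(d-2)\|N\|_F^2+(\operatorname{tr}N)^2\big].
$$
Apply (4) to each $Y_a$ and take $N=O^\top X$. This gives $\sum_a\langle Y_a,JY_a\rangle\ge c$.

By (1), $\langle Y_a,JY_a\rangle=\mathbb E\langle Y_a,O\rangle\langle\Sigma^{-1}Y_a,Z\rangle$. The second factor is Gaussian with variance at most $\epsilon^{-2}$. Cauchy–Schwarz therefore gives
$$
\mathbb E\frac{\langle Y_a,O\rangle^2}{1+\|Z\|}\ge c\,\epsilon^2\langle Y_a,JY_a\rangle^2.
$$
Since $\sum_a\langle Y_a,O\rangle^2=\|\operatorname{sk}(O^\top X)\|_F^2$, a second use of (4) gives $J\succeq c\epsilon^2I$. Thus $\lambda_{\min}(J\Sigma)\ge c\epsilon^4$.

**Exponent 2.** Let $S=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $S'=\operatorname{diag}(1,-1)$. Let $U_1,\dots,U_4$ be the standard Clifford generators
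$$
S\otimes I\otimes I,\qquad S'\otimes S\otimes I,\qquad S'\otimes S'\otimes S,\qquad S'\otimes S'\otimes S'.
$$
These $8\times8$ matrices are symmetric, orthogonal, traceless and pairwise anticommuting. Put $Z=\sum_i\zeta_iU_i+\epsilon\Xi$ with independent $\zeta\sim\mathcal N(0,I_4)$. Then $\kappa\asymp\epsilon^{-2}$, and $I$ is an eigenvector of $\Sigma$ with eigenvalue $\epsilon^2$. Also $\sum_i\zeta_iU_i=\|\zeta\|U$ with $U$ symmetric orthogonal.

The function $\psi(E)=\operatorname{tr}\operatorname{msgn}(U+E)$ is bounded, and it is smooth near zero. Its derivative there is $\frac12\operatorname{tr}(E-UE^\top U)=0$. Hence $|\psi(E)-\psi(-E)|\le C\|E\|^3$ for all $E$, uniformly in $U$. By (3) and the symmetry of $\Xi$,
$$
\lambda_{\min}(J\Sigma)\le\tfrac\epsilon8\,\mathbb E\big[\psi(\epsilon\Xi/\|\zeta\|)\operatorname{tr}\Xi\big]\le C\epsilon^4\,\mathbb E\|\zeta\|^{-3}\le C\epsilon^4.
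$$

**Exponent 1/2.** Take $Z=\Xi P^{1/2}$. Apply Lemma D.1 below with $h=j$ and $\sigma^2=dp_j$. Rotational invariance gives $\mathbb E\Pi\succeq I/d$, so $J_j\succeq c\,p_j^{-1/2}I$. Hence $\lambda_{\min}(J\Sigma)\ge c\sqrt{p_d}$. ∎

## B Exact Column Representation and Gaussian Estimates

### B.1 The mean update at every signal level

Suppose the columns $g_j\sim\mathcal N(\bar g_j,\Sigma_j)$ of $G$ are independent. We use the leave-one-out resolvents of random matrix theory (Silverstein and Bai, 1995). Let $G_{-j}$ omit column $j$, and let $\mathbb E_j$ average over $g_j$ alone. Define
$$
Q_j(s)=(s^2I+G_{-j}G_{-j}^\top)^{-1},\qquad
\Phi_j(s)=\int_0^\infty e^{-t}(Q_j^{-1}+2t\Sigma_j)^{-1}\,\mathbb E_je^{-tg_j^\top Q_jg_j}\,dt,
$$
and $w_j(s)=(s^2I+GG^\top)^{-1}g_j$.

**Lemma B.1.** *Let $J_{\bar G}$ act on column $j$ by $\frac2\pi\int_0^\infty\mathbb E\Phi_j(s)\,ds$. Then $F(\bar G)=J_{\bar G}[\bar G]$, and $J_{\bar G}=J$ at $\bar G=0$. Moreover,*
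$$
\frac{Q_j}{1+3\,\mathbb E_jg_j^\top Q_jg_j}\preceq\Phi_j\preceq Q_j\,\mathbb E_j\frac1{1+g_j^\top Q_jg_j},\qquad\Phi_j\preceq\Sigma_j^{-1}. \tag{5}
$$
*If $\bar g_j=0$, then $\mathbb E_j[w_jg_j^\top]=\Phi_j\Sigma_j$.*

*Proof.* By the singular value decomposition, $\operatorname{msgn}(G)e_j=\frac2\pi\int_0^\infty w_j\,ds$ and $\int_0^\infty\|w_j\|\,ds\le\pi r/2$. The Sherman–Morrison formula gives
$$
w_j=\frac{Q_jg_j}{1+g_j^\top Q_jg_j}=\int_0^\infty e^{-t}e^{-tg_j^\top Q_jg_j}Q_jg_j\,dt.
$$
Tilting the law of $g_j$ by $e^{-tg_j^\top Q_jg_j}$ gives a Gaussian with mean $(I+2t\Sigma_jQ_j)^{-1}\bar g_j$ and covariance $(I+2t\Sigma_jQ_j)^{-1}\Sigma_j$. This proves $\mathbb E_jw_j=\Phi_j\bar g_j$ and the last assertion.

Put $\tau=\mathbb E_jg_j^\top Q_jg_j$. Then $\Sigma_j\preceq\tau Q_j^{-1}$, so
$$
e^{-2t\tau}Q_j\preceq(Q_j^{-1}+2t\Sigma_j)^{-1}\preceq Q_j.
$$
Jensen's inequality gives $\mathbb E_je^{-tg_j^\top Q_jg_j}\ge e^{-t\tau}$. Together these prove the first two bounds in (5).

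If $\bar g_j=0$, then $\operatorname{tr}(\Phi_j\Sigma_j)=\mathbb E_jg_j^\top w_j\le1$, which proves the third bound. A nonzero mean only decreases the Laplace transform, so this bound always holds.

Finally, $\|\Phi_j\|\le\min(\|\Sigma_j^{-1}\|,s^{-2})$. By dominated convergence, $J_{\bar G}$ is finite and continuous in $\bar G$. Its value at zero is therefore $DF(0)$. ∎

### B.2 Three Gaussian estimates

**Lemma B.2.** *Let $0\preceq S\preceq I$ and $q\ge16$.*

*(i) If $g$ is Gaussian with any mean and covariance $\succeq S$, and $\operatorname{tr}S\ge q$, then $\big\|\|g\|^{-2}\big\|_{L^4}\le2/q$.*

*(ii) If $X=M+S^{1/2}\Xi$ has $h$ columns, $M$ is deterministic and $\operatorname{tr}S\ge h+q$, then $\|y^\top(X^\top X)^{-1}y\|_{L^4}\le2\|y\|^2/q$ for each fixed $y$.*

*(iii) Suppose each of $q_1,q_2$ is a positive constant plus a positive semidefinite quadratic form in one centered Gaussian vector. Then $\mathbb E[q_1^{1/2}q_2]\asymp(\mathbb Eq_1)^{1/2}\,\mathbb Eq_2$, with universal constants.*

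*Proof.* (i) We have $\mathbb Ee^{-t\|g\|^2}\le\det(I+2tS)^{-1/2}\le(1+2t)^{-q/2}$. Integrating against $t^3/6$ gives $\mathbb E\|g\|^{-8}\le(q-8)^{-4}$.

(ii) Rotate on the right so that $y=\|y\|e_1$. The reciprocal of $[(X^\top X)^{-1}]_{11}$ is the squared distance from the first column to the span of the others. Condition on the others. Projecting away their span lowers $\operatorname{tr}S$ by at most $h$, so (i) applies.

(iii) The upper bound follows from Cauchy–Schwarz and $\mathbb Eq_2^2\le3(\mathbb Eq_2)^2$. For the lower bound, $\mathbb Ee^{-tq_i}\le(1+2t\,\mathbb Eq_i)^{-1/2}$ implies $\mathbb P(q_i\le\epsilon\,\mathbb Eq_i)\le\sqrt{e\epsilon}$. With probability at least $1/2$, both variables therefore exceed $1/50$ of their means. ∎

## C The Rank-Matching Law: Proof of Theorem 4.1

Constants depend only on $\rho$, and $\operatorname{snr}(\bar G)\le1$ throughout. Put
$$
N_{jk}=\frac{(A+\mu_kI)^{-1}}{k\,(p_j+\nu_k)}.
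$$
The $j$th block of $\mathcal R$ is $\sum_k(s_k/k)N_{jk}$. The covariance assumption lets us write $Y:=A^{-1/2}GP^{-1/2}=\Xi+M$, with $M$ independent of $\Xi$.

### C.1 One spectral scale

**Lemma C.1.** *If $k\le r$ and $s_k/(2\rho)\le s\le s_k$, then $\mathbb E\Phi_j(s)\asymp N_{jk}$.*

*Proof.* **Normalization.** Rescale $A$, $P$, $G$ and $s$ so that $\mu_k=\nu_k=1$ and $s_k=\sqrt k$. Define the diagonal matrices
$$
T=\max(A,I)^{-1/2},\quad T'=\max(P,I)^{-1/2},\quad D=\min(A,I),\quad D'=\min(P,I),
$$
and put $b_l=\max(p_l,1)$. Both $D$ and $D'$ have trace $k$. Set
$$
\hat G=TGT'=D^{1/2}YD'^{1/2},\qquad\hat Q=T^{-1}Q_jT^{-1},\qquad\hat\Phi=T^{-1}\Phi_jT^{-1}.
$$
Then
$$
\hat Q^{-1}=s^2T^2+\sum_{l\ne j}b_l\,\hat g_l\hat g_l^\top,\qquad g_j^\top Q_jg_j=b_j\,\hat g_j^\top\hat Q\hat g_j.
$$
We must show that $\mathbb Ex^\top\hat\Phi x\asymp1/(kb_j)$ for every unit vector $x$.

The signal satisfies $\|T\bar GT'\|\le2\sqrt k$. The noise $TZT'$ has covariance at most $\rho\,D\otimes D'$. We use the Chevet–Gordon inequality $\mathbb E\|L\Xi L'\|\le\|L\|\|L'\|_F+\|L\|_F\|L'\|$ (Gordon, 1985). Together with Jensen's inequality and Gaussian concentration, it gives
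$$
\mathbb P\big(\|\hat G\|>2\sqrt k+\sqrt\rho\,(2\sqrt k+t)\big)\le e^{-t^2/2}. \tag{6}
$$
In particular, $\Lambda:=1+\|\hat G_{-j}\|^2/k$ satisfies $\|\Lambda\|_{L^4}\le C$, and $\mathbb E\|\hat g_j\|^2\le Ck$.

If $k\ge32$, call row $i$ *heavy* when $i\le k/4$ and $a_i\ge1$. Call column $l$ heavy when $l\le k/4$ and $p_l\ge1$. If $k<32$, nothing is heavy. By (2) and regularity, all other rows have $a_i\le C$ and all other columns have $p_l\le C$.

**Upper resolvent bound.** Since $\hat Q^{-1}\succeq s^2T^2+\hat G_{-j}\hat G_{-j}^\top$, every vector $w$ satisfies
$$
x^\top\hat Qx\le\|w\|^2+s^{-2}\|T^{-1}(x-\hat G_{-j}w)\|^2.
$$
Choose $w$ of least norm such that $x-\hat G_{-j}w$ vanishes on the heavy rows. If there are none, $w=0$. Otherwise, condition on $M$ and apply Lemma B.2(ii) to the transpose of the heavy rows. The trace is at least $k-1$ and $h\le k/4$, so $q=k/2$ is allowed. Thus $\|\|w\|^2\|_{L^4}\le4/k$.

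Off the heavy rows, $T^{-1}$ is bounded. Hence $x^\top\hat Qx\le C/k+C\Lambda\|w\|^2$, and
$$
\|x^\top\hat Qx\|_{L^2}\le C/k. \tag{7}
$$

**Lower resolvent bound.** Let $\hat G_H$ consist of the heavy columns other than $j$. Let $\Pi$ project onto their orthogonal complement. For $v$ in the range of $\Pi$, we have $v^\top\hat Q^{-1}v\le Ck\Lambda\|v\|^2$. The formula $x^\top\hat Qx=\max_v(2v^\top x-v^\top\hat Q^{-1}v)$ gives
$$
\hat Q\succeq\frac{c\,\Pi}{k\Lambda}. \tag{8}
$$
This deterministic bound holds for all $0<s\le\sqrt k$. It also holds when further columns are omitted.

We next show that
$$
\mathbb E\|\Pi x\|^{-2}\le C. \tag{9}
$$
This is trivial if $\hat G_H$ is empty. Otherwise let $\Pi_x$ project onto $\{x,Dx\}^\perp$, and put $X=\Pi_x\hat G_H$ and $y=\hat G_H^\top x$. Given $M$, these are independent because $\Pi_xDx=0$.

The vector $v=x-X(X^\top X)^{-1}y$ satisfies $\hat G_H^\top v=0$ and $v^\top x=1$. Therefore
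$$
\|\Pi x\|^{-2}\le\|v\|^2=1+y^\top(X^\top X)^{-1}y. \tag{10}
$$
Apply Lemma B.2(ii) with $S=\Pi_xD\Pi_x$, whose trace is at least $k-2$, and with $q=k/2$. Since $\mathbb E\|y\|^2\le Ck$, this proves (9).

**Conclusion.** If column $j$ is not heavy, then $b_j\le C$, and the upper bound follows from $\hat\Phi\preceq\hat Q$ and (7).

If column $j$ is heavy, then $\hat g_j$ has covariance $\succeq D$, and $\operatorname{tr}(\Pi D\Pi)\ge3k/4$. By (8) and Lemma B.2(i),
$$
\mathbb E_j(b_j\hat g_j^\top\hat Q\hat g_j)^{-1}\le C\Lambda/b_j.
$$
Now (5), (7) and Cauchy–Schwarz give the upper bound.

For the lower bound, let $\tau=b_j\mathbb E_j\hat g_j^\top\hat Q\hat g_j$. Independence and (7) give $\mathbb E\tau\le Cb_j$. By (5), (8) and Jensen's inequality for $(u_1,u_2,u_3)\mapsto1/(u_1u_2u_3)$,
$$
\mathbb Ex^\top\hat\Phi x\ge\frac{c}{k\;\mathbb E\Lambda\;\mathbb E\|\Pi x\|^{-2}\;\mathbb E(1+3\tau)}\ge\frac c{kb_j}.\qquad∎
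$$

### C.2 The smallest singular values

The exact polar map has no ridge, so we must also control scales arbitrarily close to zero.

**Lemma C.2.** *If $\max(m,n)\ge20r$ or $\bar G=0$, then $\int_0^{s_r}\mathbb E\Phi_j\,ds\preceq Cs_rN_{jr}$.*

*Proof.* Use the preceding normalization with $k=r$, and let $0<s\le\sqrt r$.

**Wide matrices, $n\ge20m$.** Here $T=A^{-1/2}$. The matrix $S=\min(I,P/\nu_{20m})$ has trace $20m$, and regularity gives $P\succeq cS$. Thus $\hat Q^{-1}\succeq c\sum_{l\ne j}S_{ll}\,y_ly_l^\top$, where the $y_l$ are the columns of $Y$.

Lemma B.2(ii), with $h=m$ and $q=19m-1$, now proves (7) for every $s$. Since (8) also holds, the upper bound of Lemma C.1 extends to all $s\le\sqrt r$. Integrating proves the claim.

**Tall matrices, $m\ge20n$.** Here $b_j=p_j$. Let $\ell$ be the distance from $g_j$ to the span of the other columns. Then
$$
g_j^\top Q_j(s)g_j\ge\ell^2/s^2,\qquad Q_j(s)\preceq(r/s^2)\,Q_j(\sqrt r).
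$$
With $S=\min(I,A/\mu_{20n})$, we have $A\succeq cS$. Hence $\ell^2\ge cp_j\min_w\|S^{1/2}(y_j-Y_{-j}w)\|^2$. Lemma B.2(i), with $q=19n$, gives $\mathbb E_j\ell^{-2}\le C/(rp_j)$. By (5), $\Phi_j(s)\preceq CQ_j(\sqrt r)/p_j$, and (7) finishes this case.

**Nearly square matrices.** Now $\bar G=0$ and $m,n\le20r$. Regularity gives $a_m,p_n\ge c$, and $p_l\le C$ for $l\in\mathcal L:=\{l:l\ge n/2\}$. Fix a unit vector $x$ and put
$$
\phi_l(s)=p_l\,x^\top A^{1/2}\Phi_l(s)A^{1/2}x.
$$
By (5), $0\le\phi_l\le1$. It suffices to prove that $\int_0^{\sqrt r}\mathbb E\phi_j\,ds\le C/\sqrt r$, and we may assume $r\ge8$. We will show that
$$
\sum_{l\in\mathcal L}\int_0^{\sqrt r}\mathbb E\phi_l\,ds\le C\sqrt r, \tag{11}
$$
$$
\mathbb E\phi_j\le C\,\mathbb E\phi_l+1/r\qquad(l\in\mathcal L). \tag{12}
$$
Averaging (12) over $\mathcal L$ and integrating then completes the proof.

*Step 1: the average over columns.* Let $\xi_l$ be column $l$ of $\Xi$. We have $\mathbb E[\xi_l\mid g_l]=\sqrt{p_l}A^{1/2}\Sigma_l^{-1}g_l$. Lemma B.1 therefore gives $\mathbb E[w_l\xi_l^\top]=\sqrt{p_l}\,\mathbb E\Phi_lA^{1/2}$. The left side of (11) thus equals $\mathbb E[x^\top A^{1/2}\Theta v]$, where
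$$
\Theta=\int_0^{\sqrt r}(s^2I+GG^\top)^{-1}G\,ds,\qquad v=\sum_{l\in\mathcal L}\sqrt{p_l}\,(\xi_l^\top x)\,e_l.
$$
In $\Theta$, each singular value $\sigma$ of $G$ is replaced by $\arctan(\sqrt r/\sigma)\le\frac\pi2\sqrt{r/(r+\sigma^2)}$. Hence $\Theta\Theta^\top\preceq CrQ_j(\sqrt r)$, and (7) gives $\mathbb E\|\Theta^\top A^{1/2}x\|^2\le C$. Since $\mathbb E\|v\|^2\le Cr$, Cauchy–Schwarz proves (11).

*Step 2: reducing (12) to an exchange of two columns.* Take $l\ne j$ and condition on all other columns. Define
$$
Q=\Big(s^2A^{-1}+\sum_{i\ne j,l}p_iy_iy_i^\top\Big)^{-1},\qquad Q^{(i)}=(Q^{-1}+p_iy_iy_i^\top)^{-1}\quad(i=j,l).
$$
By (6), (8) and $D\succeq cI$, outside an event of probability $1/r$ the matrix $Q$ has at least $3r/4$ eigenvalues that are $\ge c/r$. The exceptional event contributes at most $1/r$ to $\mathbb E\phi_j$. We work on its complement.

For positive definite $L$, put
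$$
f_t(L)=x^\top(L^{-1}+2tI)^{-1}x\;\det(I+2tL)^{-1/2}.
$$
This function decreases in $t$. The vector $y_i$ has covariance $S_i$ with $I\preceq S_i\preceq\rho I$. A change of variable in the definition of $\Phi_j$ gives
$$
\phi_j=\int_0^\infty e^{-t/p_j}\,x^\top\big((Q^{(l)})^{-1}+2tS_j\big)^{-1}x\;\det(I+2tS_jQ^{(l)})^{-1/2}\,dt.
$$
The same formula holds with $j$ and $l$ interchanged.

By interlacing, $Q^{(l)}$ has at least $r/2$ eigenvalues that are $\ge c/r$. For $t\ge1$ this implies
$$
f_t(Q^{(l)})\le f_1(Q^{(l)})\,\big(1+c(t-1)/r\big)^{-r/4},
$$
and the last factor has integral at most $C$. Using $S_j\succeq I$, $S_l\preceq\rho I$ and $p_l\ge c$, we obtain
$$
\phi_j\le C\int_0^1f_t(Q^{(l)})\,dt,\qquad\phi_l\ge c\int_0^1f_t(Q^{(j)})\,dt.
$$
It remains to prove that $\mathbb E_lf_t(Q^{(l)})\le C\,\mathbb E_jf_t(Q^{(j)})$ for $t\le1$.

*Step 3: the exchange.* Put $R=(Q^{-1}+2tI)^{-1}$ and $R'=R-Rxx^\top R/(x^\top Rx)$, so that $0\preceq R'\preceq R\preceq Q$. The rank-one formulas for inverses and determinants give
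$$
f_t(Q^{(i)})=f_t(Q)\,\Psi_i,\qquad
\Psi_i=\frac{(p_i^{-1}+y_i^\top Qy_i)^{1/2}\,(p_i^{-1}+y_i^\top R'y_i)}{(p_i^{-1}+y_i^\top Ry_i)^{3/2}}.
$$
Represent the denominator by $z^{-3/2}=\Gamma(3/2)^{-1}\int_0^\infty u^{1/2}e^{-uz}du$. Tilting by $e^{-uy_i^\top Ry_i}$ gives $y_i$ the covariance $(S_i^{-1}+2uR)^{-1}$. This lies between $U_u:=(I+2uR)^{-1}$ and $\rho U_u$. By Lemma B.2(iii),
$$
\mathbb E_i\Psi_i\asymp\int_0^\infty u^{1/2}e^{-u/p_i}\,\frac{(p_i^{-1}+\operatorname{tr}QU_u)^{1/2}\,(p_i^{-1}+\operatorname{tr}R'U_u)}{\det(I+2uS_iR)^{1/2}}\,du. \tag{13}
$$

For $u\le1$, the matrix $RU_u=(Q^{-1}+2(t+u)I)^{-1}$ has at least $3r/4$ eigenvalues that are $\ge c/r$. Therefore
$$
\operatorname{tr}QU_u\ge\operatorname{tr}R'U_u\ge\operatorname{tr}RU_u-\|RU_u\|\ge c. \tag{14}
$$
Define the decreasing function
$$
\varphi(u)=\det(I+2uR)^{-1/2}\,(\operatorname{tr}QU_u)^{1/2}\,\operatorname{tr}R'U_u.
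$$
For $i=l$ we have $p_l\asymp1$. By (14), the integrand in (13) is at most $Cu^{1/2}e^{-cu}\varphi(\min(u,1))$. For $i=j$ we have $p_j\ge c$, so the integrand is at least $cu^{1/2}\varphi(\rho u)$ when $u\le1/\rho$. Consequently,
$$
\mathbb E_l\Psi_l\le C\int_0^1u^{1/2}\varphi(u)\,du\le C\,\mathbb E_j\Psi_j.
$$
This proves (12). ∎

### C.3 Summing the scales

Set $s_{r+1}=s_r/2$. Since $\sqrt k\,s_k$ is nonincreasing, $s_k-s_{k+1}\ge s_k/(4k)$. Regularity gives $s_l\ge s_k/\rho$ for $k\le l\le\min(2k,r)$. Applying Lemma C.1 on each interval $[s_{k+1},s_k]$ yields
$$
\int_0^\infty\mathbb E\Phi_j\,ds\succeq c\sum_{k\le r}\frac{s_k}kN_{jk}.
$$
This proves both lower bounds.

For the upper bounds, split the integral into three parts.

- The range $s\ge s_1$ contributes at most $I/s_1\preceq4s_1N_{j1}$.
- For $k=1,2,4,\ldots\le r$, the interval $[s_{\min(2k,r)},s_k]$ contributes at most $Cs_kN_{jk}$, by Lemma C.1.
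- The range $s\le s_r$ contributes at most $Cs_rN_{jr}$, by Lemma C.2.

Regularity gives $s_kN_{jk}\preceq C\sum_{k/2<l\le k}(s_l/l)N_{jl}$. Each index $l$ is used at most three times, which completes the proof. ∎

## D Label Noise: Proof of Theorem 4.3

**Lemma D.1.** *Let $Z$ have independent columns, and let $h\le j$. Let $\Pi$ project onto the orthogonal complement of the first $h-1$ columns. If $\operatorname{tr}\Sigma_j\le2\sigma^2$ and $\sum_{l\ge h}\Sigma_l\preceq2\sigma^2I$, then $J_j\succeq\frac2{21\pi\sigma}\mathbb E\Pi$.*

*Proof.* For $s\ge\sigma$, (5) gives $\Phi_j\succeq Q_j/7$. Insert $v=\Pi x/(3s^2)$ into $x^\top Q_jx\ge2v^\top x-v^\top Q_j^{-1}v$. Given the first $h-1$ columns, the expectation of $v^\top Q_j^{-1}v$ is at most $3s^2\|v\|^2$. Hence $\mathbb EQ_j\succeq\mathbb E\Pi/(3s^2)$. Integrate over $s\ge\sigma$. ∎

We now prove the theorem. Since $J$ scales as $\sqrt B$, take $B=1$. Work in the zero-sum subspace, of dimension $K-1$. There,
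$$
\Gamma_jv_j=\alpha c_\alpha v_j,\qquad\operatorname{tr}\Gamma_j\le2\alpha,\qquad\sum_l\Gamma_l=\alpha(2-\alpha)I.
$$

**Upper bound.** Because $v_j$ is an eigenvector of $\Sigma_j$, (1) gives
$$
\lambda_j\le\operatorname{tr}(J_j\Sigma_j)=\mathbb E\langle Oe_j,Ze_j\rangle\le\sqrt{2\alpha p_j}.
$$

**Lower bound.** Lemma D.1 applies with $\sigma^2=\alpha p_h$. We claim that $\mathbb E\Pi\succeq\frac{K-h}{3K}I$. This is trivial for $h=1$ and $h=K$, so assume $2\le h<K$.

Column $l$ of $Z$ is a multiple of $\xi_l+\sqrt{K(1-\alpha)}\,\zeta_lP_0e_l$, where the vectors $\xi_l$ and scalars $\zeta_l$ are independent standard Gaussians. Collect the first $h-1$ of these vectors in $Y$. For a unit vector $x$, put $y=Y^\top x$ and $X=(I-xx^\top)Y$. Then $\mathbb E\|y\|^2\le2K$, and (10) holds.

Given $\zeta$, the matrix $X$ is a shifted standard Gaussian matrix with $K-2$ rows, independent of $y$. Condition on $\zeta$ and $y$. As in Lemma B.2(ii), the ratio $\|y\|^2/(y^\top(X^\top X)^{-1}y)$ is the squared distance of one column from the span of $h-2$ others. Given those others, it is noncentral chi-square with $q=K-h$ degrees of freedom. It therefore stochastically dominates a central variable $\chi\sim\chi_q^2$. By Jensen and Cauchy–Schwarz,
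$$
\mathbb E\|\Pi x\|^2\ge\mathbb E\frac{\chi}{\chi+2K}\ge\frac{(\mathbb E\chi)^2}{\mathbb E\chi(\chi+2K)}=\frac q{q+2+2K}\ge\frac q{3K}.
$$
This proves the claim. Since $63\pi/2<100$,
$$
J_j\succeq\frac{1-h/K}{100\sqrt{\alpha p_h}}\,I.
$$
Substituting into $\lambda_j=\alpha c_\alpha p_j\,v_j^\top J_jv_j$ finishes the proof. ∎

## E Local Sample Cost and Power Laws

### E.1 The diffusion limit

Muon follows $\Delta_{t+1}=\Delta_t-\eta\operatorname{msgn}(H\Delta_t+Z_t)$. Put $X_t=\Delta_t/\sqrt\eta$, with $X_0$ fixed. Its jumps have Frobenius norm at most $\sqrt{\eta r}$. After division by $\eta$, the conditional mean and second moment of a jump converge locally uniformly to $-JHX$ and $V$.

These are the hypotheses of the diffusion approximation for Markov chains (Stroock and Varadhan, 1979, Theorem 11.2.3). Thus $X_{\lfloor\tau/\eta\rfloor}$ converges weakly to the solution of
$$
dX=-JHX\,d\tau+V^{1/2}d\mathcal W.
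$$
Its stationary covariance $S$ solves $JHS+SHJ=V$. Multiplying by $J^{-1}$ and taking traces gives $\frac\eta2\operatorname{tr}(HS)=\frac\eta4\operatorname{tr}(J^{-1}V)$. This is the floor used in Section 5.

### E.2 Proof of Theorem 5.1

The gains can be written as
$$
\mathcal R_{ij}=\sum_{k\le r}\frac1{ks_k}\cdot\frac{\mu_k}{a_i+\mu_k}\cdot\frac{\nu_k}{p_j+\nu_k}. \tag{15}
$$
Put $l=\min(i,j)$ and keep only the terms with $l/2<k\le l$. By (2) and regularity, $\mathcal R_{ij}\ge c/s_l$. Also $1/s_k\le\sqrt{k/r}/s_r$, so $\mathcal R_{ij}\le2/s_r$.

**Slowest rate.** The eigenvalues of a product of two positive definite operators are monotone in each factor. The product $a_ip_j\mathcal R_{ij}$ is smallest at $(m,n)$. Theorem 4.1 therefore gives
$$
\lambda_{\min}(J\Sigma)\asymp a_mp_n\mathcal R_{mn}\asymp a_mp_n/s_r.
$$

**Loss floor.** The sums $\sum_ia_i/(a_i+\mu_k)$ and $\sum_jp_j/(p_j+\nu_k)$ both lie in $[k/2,k]$. Hence, by (1),
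$$
\operatorname{tr}(J^{-1}V)\ge\operatorname{tr}(J\Sigma)\asymp\sum_{k\le r}s_k.
$$
Every row and column of $O$ has norm at most one, so
$$
\operatorname{tr}(J^{-1}V)\le C\,\mathbb E\sum_{i,j}s_{\min(i,j)}O_{ij}^2\le2C\sum_{k\le r}s_k.
$$
This proves (i).

**Comparison with SGD.** We have $\mathcal T_{\rm SGD}\asymp s_1^2/(mn\,a_mp_n)$. The speedup is therefore comparable to $s_1^2/(s_r\sum_ks_k)$. By (2) and regularity, $\omega\asymp rs_r^2/s_1^2$. The bounds $rs_r\le\sum_ks_k\le2\sqrt r\,s_1$ now prove (ii).

For bounded aspect ratio, regularity gives $mn\,a_mp_n\asymp rs_r^2$. Then $\mathcal T_{\rm SGD}\asymp1/\omega$, and (iii) follows from (ii). ∎

### E.3 Proof of Corollary 4.2 and the table

By (2), $\mu_k\asymp k^{-\gamma}$, $\nu_k\asymp k^{-\delta}$ and $s_k\asymp k^{(1-\gamma-\delta)/2}$. Equation (15) becomes
$$
\mathcal R_{ij}\asymp\sum_{k\le d}k^{(\gamma+\delta-3)/2}\min(1,i/k)^\gamma\min(1,j/k)^\delta.
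$$
For $i\le j$, the terms with $k\le i$ sum to order $1/s_i$. The terms with $i<k\le j$ contribute $i^\gamma\sum_{i<k\le j}k^{(\delta-\gamma-3)/2}$. The rest contribute $O(i^\gamma j^{(\delta-\gamma-1)/2})$. Thus, for $\delta\ne\gamma+1$,
$$
\mathcal R_{ij}\asymp s_i^{-1}(j/i)^{(\delta-\gamma-1)_+/2}.
$$
The case $i\ge j$ is symmetric. This gives both gain formulas.

In phase (i),
$$
\frac{\mathcal R_{11}\mathcal R_{dd}}{\mathcal R_{1d}\mathcal R_{d1}}\asymp d^{(\gamma+\delta-1)/2}.
$$
The same ratio of diagonal entries equals one for every $L\otimes L'$. Hence $\theta^2\ge c\,d^{(\gamma+\delta-1)/2}$.

For the table, Theorem 5.1(i) gives $\mathcal T_{\rm Muon}\asymp d^{-1}\sum_{k\le d}(d/k)^{(\gamma+\delta-1)/2}$. The costs of SGD and whitening are $\operatorname{tr}\Sigma/(d^2\lambda_{\min}(\Sigma))$ and $\operatorname{tr}\Sigma^{1/2}/(d^2\lambda_{\min}(\Sigma)^{1/2})$. Evaluating these power sums gives the stated orders. ∎
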